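# The Exact Cost of Censored Feedback with Intermediate Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who sees the outcomes only of those it accepts must pay to correct its data. Yang, Liu and Naghizadeh (2025) proposed lowering this cost through *intermediate actions*, such as micro-loans, which return noisy labels. We determine the long-run value of such actions exactly. For $T$ independent applicants with arbitrary features and $N$ candidate risk models, with $\log T\ll\log N\ll T$, the minimax regret is

$$(1+o(1))\,(\kappa\lambda_rT)^{\frac1{r+1}}\Big(\frac{r+1}{r}\log N\Big)^{\frac r{r+1}}.$$

Here $\kappa$ is an explicit price of information and $\lambda_r$ is a sharp Poincaré constant. The exponent is $r=1$ for every finite menu of actions. It is $r>1$ when there is a continuum of actions whose cost vanishes as the $r$-th power of their detection probability, and risks are separated from break-even. Thus a fixed intermediate action can change only the constant in front of $\sqrt T$, and we give a necessary and sufficient condition for it to do so. An adjustable one changes the rate. The optimal algorithm draws its exploration budget at random and, for a continuum of actions, spends it along a generalized cosine curve.

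## 1 Introduction

Lenders, employers and schools learn whether an applicant was qualified only after accepting that applicant. A model that wrongly rejects part of the population therefore receives no evidence of its mistake. Correcting it requires *exploration*, that is, serving some applicants against the model's advice, which is costly.

Yang, Liu and Naghizadeh (2025) observed that exploration need not be a binary decision. A bank can offer a small loan, and an employer can offer an internship. These intermediate actions risk less, but some unqualified applicants pass them. In a two-stage model with one-dimensional Gaussian scores, the authors give a sufficient condition for such an action to lower the total cost. They leave general distributions, multi-dimensional features and the analysis of depth-weighted regret to future work.

Their proposal raises a basic question: *given a menu of intermediate actions, what is the least that a decision maker must lose to censored feedback over a long horizon?* Bounds that hold up to constant factors cannot answer it, because the whole effect of a fixed intermediate action lies in the constant. The standard analysis, which balances regret against information one round at a time, does not answer it either. With independent applicants, it gives a constant that is too large.

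Our main results are the following.

1. *The minimax regret, including its leading constant.* We give an algorithm (Theorem 1) and a matching lower bound for all algorithms (Theorem 2). Features are arbitrary, the candidate models need no structure, and exploration losses may be weighted by depth.

2. *Faster rates from adjustable actions.* A continuum of intermediate actions lowers the dependence on the horizon from $T^{1/2}$ to $T^{1/(r+1)}$. For a natural model of trial loans, this is $T^{1/3}$ (Corollary 1).

3. *An exact criterion for a fixed action.* We characterize when one intermediate action lowers the leading term, and which applicants should receive it (Proposition 1).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 describes the algorithm, Section 5 states the two theorems, and Section 6 applies them. Section 7 discusses limitations. The appendices contain the complete proofs of the theorems.

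### 1.1 Illustrative example: trial loans

Suppose a loan breaks even at default probability $1/2$. Half of the applicants default with probability $0.2$ and half with probability $0.8$, and one of $N$ scoring rules tells them apart.

A bank that can only approve or reject has minimax regret about $0.33\sqrt{T\log N}$. Now let it also offer interest-free trial loans, where a loan of a fraction $q$ of the full amount exposes an unqualified borrower with probability $q$. The minimax regret becomes about $0.99\,T^{1/3}(\log N)^{2/3}$. The bank attains this by offering small loans to the applicants it would reject, with sizes proportional to $\cos(\pi t/2T)$ at time $t$. The overall scale is drawn at random at the start.

## 2 Related work

We take the noise and cost model for intermediate actions from Yang, Liu and Naghizadeh (2025). Exploration with binary decisions under censored feedback is also studied by Bechavod et al. (2019) and Wei (2021).

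Binary classification with this feedback is known as apple tasting (Helmbold, Littlestone and Long, 2000). Raman et al. (2024) classify its possible rates. For contextual bandits with $N$ candidate models and a fixed number of actions, the minimax order is $\sqrt{T\log N}$ (Agarwal et al., 2012). A gap between actions does not remove this order unless the class has further structure (Foster, Rakhlin, Simchi-Levi and Xu, 2021). The order of our bound for finite menus is therefore expected. What is new there is the exact constant and its dependence on the menu.

General tools for trading regret against information include the information ratio (Russo and Van Roy, 2016; Lattimore, 2022) and the decision-estimation coefficient (Foster, Kakade, Qian and Rakhlin, 2021). We compare our result with this type of bound in Section 5.3. Our price of information is a relative of the constants of Graves and Lai (1997) and of capacity per unit cost (Verdú, 1990).

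Several works let a learner pay for accuracy. They cover optimal stopping (Moscarini and Smith, 2001), multi-fidelity bandits (Kandasamy et al., 2016), paid experts (van der Hoeven et al., 2023), and the choice between coarse and fine labels in estimation (Xu et al., 2026). We know of no earlier determination of the minimax regret under censored feedback with intermediate actions.

Our proofs use several established ideas. The upper bound uses the log-loss guarantee for Bayesian mixtures, random stopping (Helmbold and Warmuth, 1995), case-control sampling (Prentice and Pyke, 1979), and inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The lower bound uses layered random codes (Cover, 1972) and the high-probability form of soft covering (Cuff, 2016).

## 3 Model and Preliminaries

Agents $(x_t,y_t)$, $t=1,\dots,T$, are independent and identically distributed. The feature $x_t$ has law $D$ on an arbitrary space, and $y_t=1$ means that the agent is qualified. The *risk* of an agent is $f^*(x)=\mathbb P(y=0\mid x)$.

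The firm knows a class $\mathcal F$ of at most $N$ functions that contains $f^*$. We write $H=\log N$. All functions in $\mathcal F$ take values in a fixed set

$$\mathcal P=[p_{\min},p_-]\cup[p_+,p_{\max}],\qquad 0<p_{\min}\le p_-\le\tau\le p_+\le p_{\max}<1,$$

where $\tau\in(p_{\min},p_{\max})$ is the break-even risk.

**Actions and feedback.** The menu is a compact set $\mathcal Q\subseteq[0,1]$ containing $0$ and $1$. Under action $q$, a qualified agent always passes, and an unqualified agent fails with probability $q$. After seeing $x_t$, the firm chooses $q_t$ and observes only the failure indicator $z_t\sim\mathrm{Bernoulli}(q_tf^*(x_t))$. So $q=0$ is rejection and $q=1$ is admission. The intermediate action of Yang, Liu and Naghizadeh with noise level $\gamma$ is $q=1-\gamma$.

**Regret.** Let $\Delta(q,p)$ be the expected loss of action $q$ at risk $p$, in excess of the loss of the best decision. The regret is $\mathrm{Reg}(f^*)=\mathbb E\sum_t\Delta(q_t,f^*(x_t))$.

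**Assumption 1.** The function $\Delta$ is nonnegative and Lipschitz on $\mathcal Q\times[p_{\min},p_{\max}]$. Moreover:

- $\Delta(0,p)=g(p):=(\tau-p)_+$;
- $\Delta(1,p)=0$ for $p\le\tau$;
- $\Delta(q,p)>0$ when $q>0$ and $p>\tau$.

In the cost model of Yang, Liu and Naghizadeh, rejection, admission and the intermediate action lose, respectively,

$$L_1^h(1-p),\qquad L_2^hp,\qquad L_1^l(1-p)+L_2^lqp. \tag{1}$$

Normalize $L_1^h+L_2^h=1$, so that $\tau=L_1^h$. Assumption 1 then holds when $L_1^l/L_1^h+qL_2^l/L_2^h\ge1$. This says that a fully informed firm would have no need for the intermediate action. The assumption also lets us multiply the losses at $p>\tau$ by any positive Lipschitz weight, such as one that grows exponentially with the depth $p-\tau$.

**Assumption 2.** The menu is of one of two types.

- **(F)** $\mathcal Q$ is finite. We set $r=1$.
- **(C)** $\mathcal Q$ contains an interval $[0,\bar q]$ with $\bar q>0$, and $p_-<\tau<p_+$. For some $r>1$ and some positive function $c$, we have $\Delta(q,p)/q^r\to c(p)$ as $q\to0$, uniformly on $[p_+,p_{\max}]$.

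**The price of information.** Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws, and let $h(s,p)=s\log(s/p)-s+p$. Then $\mathrm{kl}(qs,qp)\ge q\,h(s,p)$. Also, $\mathrm{kl}(qs,qp)/q\to h(s,p)$ as $q\to0$, uniformly on $[p_{\min},p_{\max}]^2$.

**Definition 1.** For $p\in\mathcal P$ with $p>\tau$, let

$$\text{(F)}\qquad k(p)=\max_{s\in[p_{\min},p_-]}\ g(s)\min_{q\in\mathcal Q\setminus\{0\}}\frac{\Delta(q,p)}{\mathrm{kl}(qs,qp)},$$

$$\text{(C)}\qquad k(p)=c(p)\,u(p)^r,\qquad u(p)=\max_{s\in[p_{\min},p_-]}\frac{g(s)}{h(s,p)}.$$

This is the cost of checking whether agents who appear to have risk $p$ conceal profitable agents of risk $s$. The function $k$ is positive, continuous and bounded. In type (F), boundedness follows by taking $q=1$ and using $\mathrm{kl}(s,p)\ge 2(p-s)^2\ge8(\tau-s)(p-\tau)$.

Fix a probability law $\rho$ on $\mathcal P$ with $\rho(p>\tau)>0$. A sequence of instances $(D_T,\mathcal F_T)$ has *risk profile* $\rho$ if the law of $f(x)$ tends to $\rho$ in total variation, uniformly over $f\in\mathcal F_T$. The profile says how much risk the population holds, but not who holds it. Define

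$$\kappa=\int_{p>\tau}k\,d\rho,\qquad\lambda_1=1,\qquad\lambda_r=(r-1)\,\omega^r\ \text{ with }\ \omega=\frac{\pi}{r\sin(\pi/r)}\quad(r>1),$$

$$V=(\kappa\lambda_rT)^{\frac1{r+1}}\Big(\frac{r+1}rH\Big)^{\frac r{r+1}},\qquad J=\frac{r+1}{r}\cdot\frac{TH}{V}.$$

These quantities satisfy

$$\frac{\kappa\lambda_rJ^r}{T^{r-1}}=V,\qquad\frac{TH}{J}=\frac{r}{r+1}V. \tag{2}$$

All limits are taken as $T\to\infty$ with $H\to\infty$ and $H=o(T)$, while $\mathcal P,\mathcal Q,\Delta,\rho$ stay fixed. In this limit $H=o(V)$, $V=o(T)$, $J\to\infty$ and $J=o(T)$. In type (C) we also have $V=o(J)$.

## 4 The `Paced Debiasing` Algorithm

The algorithm has small parameters $\varepsilon$, $\delta$ and $\eta\le\delta/4$, and a large parameter $M$. It keeps weights $\mu_n$ on $\mathcal F$, indexed by a step counter $n$ and initially uniform. Its risk estimate $\hat f_n$ is defined by

$$\text{(F)}\quad\hat f_n(x)=\sum_f\mu_n(f)f(x),\qquad\quad\text{(C)}\quad\varphi(\hat f_n(x))=\sum_f\mu_n(f)\,\varphi(f(x)),$$

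where $\varphi(p)=p/(M+p)$.

**Who is explored.** Fix a finite $\eta$-net of $\mathcal P_\delta=\mathcal P\cap[\tau+\delta,1]$, and let $p^\circ$ be the net point nearest to $\hat f_n(x)$. The agent is *flagged* if $|\hat f_n(x)-p^\circ|\le2\eta$.

**How intensely.** In type (F), choose for each net point numbers $u_q\ge0$, $q\in\mathcal Q\setminus\{0\}$, such that

$$\sum_qu_q\Delta(q,p^\circ)=k(p^\circ),\qquad\sum_qu_q\,\mathrm{kl}(qs,qp^\circ)\ge g(s)\quad\text{for all }s\in[p_{\min},p_-]. \tag{3}$$

To see that they exist, consider $\sum_qu_q\mathrm{kl}(qs,qp^\circ)-g(s)$ on the simplex given by the first condition. It is linear in $u$ and convex in $s$. By Definition 1, its maximum over $u$ is nonnegative for every $s$, so the minimax theorem gives (3). Unflagged agents get $u_1=1$ and all other $u_q=0$. Let $U$ be the largest possible value of $\sum_qu_q$.

In type (C), flagged agents get intensity $u=u(p^\circ)$ and unflagged agents get $u=1$. Let $U$ be $M$ times the largest possible intensity.

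**The default decision.** Flagged agents are rejected. Unflagged agents go to a *backup rule*, which keeps its own posterior on $\mathcal F$, starting from the uniform prior and using only the agents that it admits. If its posterior mean risk is $\tilde p$, it admits with probability $1/(1+\Lambda(\tilde p-\tau)_+)$, where $\Lambda=\varepsilon V/H$.

**Algorithm 1 (`Paced debiasing`).**

**Stage 0: Draw the budget.** Draw $\xi$ uniformly from $[\varepsilon,1]$. Set $A=J(1-\xi^r)^{1/r}$, $K=\lfloor UA\rfloor$ and $n=0$. In type (C), also set

$$j_A(Y)=\frac\omega T\,(A^r-Y^r)^{1/r},\qquad\frac1{\beta_n}=\int_{n/U}^{(n+1)/U}\frac{dY}{j_A(Y)}\quad(n<K).$$

**Stage I: Explore while $n<K$.** Treat each arriving agent as follows, renormalizing the weights after every update.

- *Type (F).* With probability $u_q/U$, take action $q$ and multiply each weight by the likelihood of the observed signal. With the remaining probability, take the default decision. In either case, increase $n$.

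- *Type (C).* Toss a coin that lands heads with probability $\beta_n$.
  - On heads, take the default decision. With probability $Mu/U$, record a *control* by multiplying the weight of each $f$ by $1-\varphi(f(x))$. Increase $n$ whether or not a control is recorded.
  - On tails, let $q=\beta_nu/((1-\beta_n)U)$. Give a flagged agent action $q$. Admit an unflagged agent with probability $q$, and otherwise take the default decision. If this exploratory action or admission ends in failure, record a *case* by multiplying the weight of each $f$ by $\varphi(f(x))$, and increase $n$.

**Stage II: Stop exploring.** Once $n=K$, freeze the weights and take the default decision for all remaining agents.

Since $\beta_n\le U\omega J/T\to0$, the actions used in type (C) belong to the menu for large $T$.

We think of $Y=n/U$ as cumulative exploration and of $j_A(Y)$ as its speed. For $r=2$, the equation $Y'=j_A(Y)$ has the solution $Y(t)=A\sin(\pi t/2T)$.

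## 5 Theoretical Analysis of `Paced Debiasing`

### 5.1 Regret upper bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $H\to\infty$ and $H=o(T)$. For every $\varepsilon_0>0$, there are fixed parameters $\varepsilon,\delta,\eta,M$ such that, on every sequence of instances with risk profile $\rho$, Algorithm 1 satisfies*

$$\max_{f^*\in\mathcal F_T}\mathrm{Reg}(f^*)\le(1+\varepsilon_0+o(1))\,V.$$

*Moreover, the expected number of agents whose risk it misestimates by more than $\eta$ is $O(V)$. The algorithm does not need to know $D$.*

**Proof Sketch.** The updates are designed so that the budget $A$ affects when the weights change, but not how they change. All budgets therefore share one learning curve $e(Y)$, the expected gain missed per round after exploration $Y$. The area under this curve is at most about $H$.

The law of $A$ makes the algorithm spend, on average, equal time at every $Y\in[0,J]$. Missed gains thus total about $TH/J=rV/(r+1)$, whatever the shape of the curve. Exploration costs a further $V/(r+1)$. The full proof is in Appendix B. ∎

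### 5.2 A matching lower bound

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $H/\log T\to\infty$ and $H=o(T)$. For every $\varepsilon_0>0$, there is a sequence of instances with risk profile $\rho$ on which every algorithm, even one that knows $D$, satisfies*

$$\max_{f^*\in\mathcal F_T}\mathrm{Reg}(f^*)\ge(1-\varepsilon_0-o(1))\,V.$$

**Proof Sketch.** We hide several small profitable groups among the unprofitable agents. Each group is marked by one unknown attribute out of many, and cannot be located until cumulative exploration passes a threshold. By choosing the sizes and thresholds, we impose on every algorithm the learning curve $e(Y)=(V/T)(1-(Y/J)^r)_+$.

Up to small errors, the regret along any run is then at least

$$\int_0^T\big[\kappa\,(Y')^r+e(Y)\big]\ \ge\ V+\kappa\int_0^T\Big[(Y')^r-\frac{\lambda_r}{T^r}Y^r\Big].$$

The last integral is nonnegative by the sharp Poincaré inequality. The full proof is in Appendix C. ∎

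### 5.3 Comparison with one-round bounds

The usual analysis explores at a constant speed $j$ and bounds the regret by $\kappa Tj^r+H/j$. The minimax value $V$ equals the minimum of this expression multiplied by $(\lambda_r/(r+1))^{1/(r+1)}$. This factor is $1/\sqrt2$ for finite menus and $(\pi^2/12)^{1/3}$ for $r=2$.

The improvement comes from the independence of the agents. What is learned early remains useful later, and no single learning curve can be worst for every budget.

## 6 When Intermediate Actions Pay

For a finite menu, $V=\sqrt{2\kappa T\log N}$. Comparing two finite menus therefore amounts to comparing their prices.

**Proposition 1.** *Fix $q\in(0,1)$. For $p\in\mathcal P$ with $p>\tau$, the ratio $g(s)/\mathrm{kl}(s,p)$ has a unique maximizer $s^*$ on $[p_{\min},p_-]$. Adding $q$ to the menu $\{0,1\}$ lowers $\kappa$ if and only if $\rho$ gives positive mass to the risks $p>\tau$ at which*

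$$\frac{\Delta(q,p)}{\Delta(1,p)}<\frac{\mathrm{kl}(qs^*,qp)}{\mathrm{kl}(s^*,p)}. \tag{4}$$

*The right side of (4) is at least $q(1-p)/(1-qp)$ and less than $q$.*

*Proof.* Let $v>0$ be the maximum of the ratio. The function $v\,\mathrm{kl}(s,p)-g(s)$ is nonnegative and strictly convex, so it has only one zero.

In Definition 1, every $s\ne s^*$ gives a value below the price for the menu $\{0,1\}$. After $q$ is added, $s^*$ also does so exactly when (4) holds. By compactness, $k(p)$ decreases exactly in that case. Since adding an action never raises $k$, the criterion follows.

Finally, $\mathrm{kl}(qs,qp)=\int_s^p\frac{q(v-s)}{v(1-qv)}\,dv$. The right side of (4) is therefore a weighted average of $q(1-v)/(1-qv)$ over $v\in[s^*,p]$. ∎

In particular, an intermediate action is useless unless its cost relative to admission is below $1-\gamma$.

The set of agents who should receive it need not be monotone in risk. In (1), take $L_1^h=L_2^h=0.5$, $L_1^l=0.46$, $L_2^l=0.12$ and $\gamma=0.5$. The left side of (4) is then $0.1+0.01/(p-0.5)$, and there are three regimes.

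- For $p\le0.525$, (4) fails, because admitting a marginal agent is nearly free.
- For $0.55\le p\le0.85$, (4) holds.
- As $p\to1$, (4) fails again, because its right side tends to zero. A repaid full loan is strong evidence about such agents, whereas a repaid micro-loan is not.

Next, consider interest-free trial loans of adjustable size. Suppose that exposing an unqualified agent with probability $q\le\bar q<1$ requires a fraction $q^{r-1}$ of the full amount, where $r>1$. In (1), this means $L_1^l=L_1^h$ and $L_2^l=q^{r-1}L_2^h$. Hence $\Delta(q,p)=g(p)+L_2^hp\,q^r$ for $q\le\bar q$, and Theorems 1 and 2 apply with $c(p)=L_2^hp$.

**Corollary 1.** *Let $p_-<\tau<p_+$ and $\log T\ll\log N\ll T$. Every fixed finite set of loan sizes has minimax regret of order $\sqrt{T\log N}$. With adjustable sizes, the order is $T^{1/(r+1)}(\log N)^{r/(r+1)}$. When detection is proportional to size, so that $r=2$, the minimax regret is*

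$$(1+o(1))\Big(\frac{3\pi}4\Big)^{2/3}(\kappa T)^{1/3}(\log N)^{2/3}.$$

## 7 Conclusion, Limitations, and Future Work

We determined the minimax cost of censored feedback for finite menus and for continuous menus with power-law costs. The menu enters only through two numbers, the exponent $r$ and the price $\kappa$.

**Worst-case classes.** The upper bound holds for every finite class, while the lower bound uses a particular one. Structured classes, such as thresholds on a single score, can be easier. The algorithm enumerates $\mathcal F$, and we make no claim of computational efficiency.

**Prior knowledge.** The firm knows $T$, $\kappa$ and the noise level of each action, and the true risk function lies in $\mathcal F$. Whether the same constants can be attained with less knowledge is open.

**Agents near break-even.** Type (C) assumes a gap around $\tau$. With this gap, a firm that saw every label would have regret $O(\log N)$, so $V$ is entirely due to censoring. Type (F) needs no gap, but the risk profile is held fixed as $T$ grows.

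**Fairness.** The theorems can be applied to each protected group separately. They do not cover constraints that couple the groups, such as equality of opportunity.

# Appendix

## A Properties of the exploration schedule

Part (c) below is the classical sharp Poincaré inequality; see Hardy, Littlewood and Pólya (1934, Theorem 256) for even $r$. We include a short proof.

**Lemma 1.**

*(a) For $r>1$,*

$$\int_0^A\frac{dY}{j_A(Y)}=T,\qquad\int_0^Aj_A(Y)^{r-1}\,dY=\frac{\lambda_rA^r}{rT^{r-1}}.$$

*(b) Let $\xi$ be uniform on $[0,1]$ and $A=J(1-\xi^r)^{1/r}$. Then $\mathbb EA^r=rJ^r/(r+1)$. If $r>1$ and $0\le Y<J$, then $\mathbb E[\mathbf 1\{A>Y\}/j_A(Y)]=T/J$.*

*(c) Let $r\ge1$, and let $Y$ be nondecreasing and piecewise linear on $[0,S]$ with $Y(0)=0$. Then $\int_0^S(Y')^r\ge\lambda_rS^{-r}\int_0^SY^r$.*

*Proof.* Euler's beta integral gives

$$\int_0^1(1-v^r)^{-1/r}dv=\omega,\qquad\int_0^1(1-v^r)^{1-1/r}dv=\frac{r-1}r\,\omega.$$

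Part (a) follows by scaling.

The first claim of (b) is immediate. For the second, put $a^r=1-(Y/J)^r$. The expectation equals $\frac T{\omega J}\int_0^a(a^r-\xi^r)^{-1/r}d\xi=T/J$.

Part (c) is immediate for $r=1$. For $r>1$, put $A=Y(S)$ and $j=(\omega/S)(A^r-Y^r)^{1/r}$. Convexity gives $(Y')^r\ge rj^{r-1}Y'-(r-1)j^r$. Integrating, and using (a) with $S$ in place of $T$,

$$\int_0^S(Y')^r\ge\frac{\lambda_rA^r}{S^{r-1}}-\frac{\lambda_r}{S^r}\int_0^S(A^r-Y^r)=\frac{\lambda_r}{S^r}\int_0^SY^r.\qquad∎$$

## B Proof of Theorem 1

In this appendix, $C$ depends only on $\mathcal P,\mathcal Q,\Delta,\rho$. Constants in $O(\cdot)$ may also depend on the parameters.

Fix $\varepsilon<1/2$. Choose $\delta\le\varepsilon$ with $\tau+\delta\le p_{\max}$ and $\rho((\tau,\tau+\delta))\le\varepsilon^2$. In type (C), also require $\tau+\delta\le p_+$. Then take $\eta$ small and $M\ge\varepsilon^{-r}$ large, as needed below.

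Call an agent of risk $p$ *misjudged* at step $n$ if $|\hat f_n(x)-p|>\eta$. The definition of flagging has two consequences.

- A flagged agent who is not misjudged has $|p-p^\circ|\le3\eta$, and hence $p\ge\tau+\delta/4$.
- An unflagged agent who is not misjudged has $p<\tau+\delta$. In type (C), this forces $p\le p_-$.

For a fresh $x\sim D$, define

$$\alpha_n=\mathbb E_x\big[g(f^*(x))\mathbf 1\{\text{flagged at step }n\}\big],\qquad\psi_n=\mathbb P_x(\text{misjudged at step }n).$$

**Step 1: The weights form a Markov chain that does not depend on $A$.** This is clear in type (F). In type (C), a round at step $n$ produces:

- a control at $x$ with probability $\beta_n(Mu/U)\,D(dx)$;
- a case at $x$ with probability $\beta_n(uf^*(x)/U)\,D(dx)$;
- an increase of $n$ without a record with probability $\beta_n(1-M\,\mathbb E_xu/U)$.

The total probability is $\beta_nZ_n$, where $Z_n=1+\mathbb E_x[uf^*]/U\in[1,1+1/M]$. When we condition on an increase of $n$, the factor $\beta_n$ cancels.

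We may therefore generate the whole chain $(\mu_n)_{n\ge0}$ independently of $A$. Given $A$ and the chain, and ignoring the horizon, the durations of the steps $n<K$ in type (C) are independent geometric variables with means $1/(\beta_nZ_n)$.

**Step 2: The area under the learning curve.** We claim that

$$\sum_{n\ge0}\mathbb E\alpha_n\le(1+\varepsilon)UH,\qquad\sum_{n\ge0}\mathbb E\psi_n=O(H). \tag{5}$$

Write $p=f^*(x)$ and $\hat p=\hat f_n(x)$. Given $\mu_n$, the expected increase of $\log\mu_n(f^*)$ is $\mathbb E_xI_n(x)/U$, where

$$\text{(F)}\quad I_n=\sum_qu_q\,\mathrm{kl}(qp,q\hat p),\qquad\quad\text{(C)}\quad I_n=\frac{u\,(M+p)}{Z_n}\,\mathrm{kl}(\varphi(p),\varphi(\hat p)).$$

For (C), we used that a record at $x$ is a case with probability $\varphi(p)$. Since $\log\mu_0(f^*)\ge-H$ and $\log\mu_n(f^*)\le0$, we obtain $\sum_n\mathbb EI_n\le UH$.

In type (C), $I_n/u\to h(p,\hat p)$ uniformly as $M\to\infty$. A flagged agent with $p\le p_-$ has $p^\circ-p\ge\delta$ and $|\hat p-p^\circ|\le2\eta$. By uniform continuity, together with (3) or the definition of $u(p^\circ)$, such an agent has $I_n\ge g(p)/(1+\varepsilon)$ once $\eta$ is small and $M$ is large. This proves the first bound in (5).

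There are finitely many choices of intensities, and none is identically zero. By Pinsker's inequality, $I_n$ is therefore bounded below by a positive constant on misjudged agents. This proves the second bound.

**Step 3: Time is spread evenly over the steps.** Let $T_n$ be the number of rounds spent at step $n$, including Stage II if $n=K$. We claim that, uniformly in $n$,

$$\mathbb E[T_n\mid\text{chain}]\le(1+C\varepsilon+o(1))\frac T{UJ}. \tag{6}$$

The density of $A/J$ at $v\in[0,1]$ is at most $(v/\varepsilon)^{r-1}/(1-\varepsilon)$. In type (F), we have $T_n\le1+T\mathbf 1\{K=n\}$, and (6) follows because $J=o(T)$.

In type (C), Lemma 1(b) bounds the contribution of the event $n<K$ by

$$\mathbb E\frac{\mathbf 1\{n<K\}}{\beta_n}\le\int_{n/U}^{(n+1)/U}\mathbb E\frac{\mathbf 1\{A>Y\}}{j_A(Y)}\,dY\le\frac T{(1-\varepsilon)UJ}.$$

It remains to treat the event $K=n$. If $n<\sqrt{UJ}$, the density bound gives $\mathbb P(K=n)=o(1/(UJ))$, so this event is negligible.

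If $K=n\ge\sqrt{UJ}$, then $UA\to\infty$. Every subinterval of $[0,A]$ of length at most $1/U$ then has $\int dY/j_A=o(T)$, uniformly. By Lemma 1(a), the duration of Stage I has conditional mean at least $(1-o(1))T/(1+1/M)$. Its conditional variance is at most $\sum_{i<K}\beta_i^{-2}=o(T^2)$.

Stage II therefore lasts at most $(1/M+o(1))T$ rounds in conditional expectation. Since $\mathbb P(K=n)\le2\varepsilon^{1-r}/(UJ)$ and $M\ge\varepsilon^{-r}$, this proves (6).

In each round, the step is determined before the agent arrives. Hence the expected sum of $g(f^*(x_t))$ over flagged agents is $\sum_n\mathbb E[T_n\alpha_n]$, and the expected number of misjudged agents is $\sum_n\mathbb E[T_n\psi_n]$. By (2), (5) and (6),

$$\sum_n\mathbb E[T_n\alpha_n]\le(1+C\varepsilon+o(1))\frac{rV}{r+1},\qquad\sum_n\mathbb E[T_n\psi_n]=O(V). \tag{7}$$

The second bound is the last assertion of the theorem.

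**Step 4: The cost of exploration.** There are three kinds of agents.

*Flagged agents who are not misjudged.* Rejecting them costs nothing. For small $\eta$, uniform continuity gives $\sum_qu_q\Delta(q,p)\le k(p)+\varepsilon$ in type (F), because (3) bounds the $u_q$ independently of $\eta$. Likewise, $c(p)u(p^\circ)^r\le k(p)+\varepsilon$ in type (C). Since $k$ is bounded, $\mathbb E_x[k(f^*)\mathbf 1\{f^*>\tau\}]=\kappa+o(1)$.

In type (F), each step thus costs at most $(\kappa+\varepsilon+o(1))/U$. In type (C), each round at step $n<K$ costs at most $(\kappa+\varepsilon+o(1))(\beta_n/U)^r$, and the step lasts at most $1/\beta_n$ rounds on average. Hölder's inequality gives

$$\frac{(\beta_n/U)^r}{\beta_n}\le\int_{n/U}^{(n+1)/U}j_A(Y)^{r-1}\,dY.$$

We sum over $n<K$ and apply Lemma 1(a,b) and (2). Restricting $\xi$ to $[\varepsilon,1]$ only lowers $\mathbb EA^r$. In both types, the total is at most

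$$(\kappa+\varepsilon+o(1))\frac{\lambda_r\,\mathbb EA^r}{rT^{r-1}}\le(1+C\varepsilon+o(1))\frac V{r+1}. \tag{8}$$

*Misjudged agents.* We have $\Delta(q,p)\le g(p)+Cq$, and (7) already counts $g$ for flagged agents. The remaining exploration cost is $O(\psi_n)$ per step in type (F). In type (C) it is $O(\beta_n\psi_n)$ per round, and so again $O(\psi_n)$ per step on average. By (5), the total is $O(H)=o(V)$.

*Unflagged agents who are not misjudged.* Admitting them is free in type (C). In type (F), their exploratory admissions cost at most $C\delta/U$ per step, and hence at most $C\delta J\le C\varepsilon V$ in total.

**Step 5: The backup rule.** Let $a=1/(1+\Lambda(\tilde p-\tau)_+)$ be its admission probability. If $p\le\tau$, its regret is

$$(1-a)(\tau-p)=a\Lambda(\tilde p-\tau)_+(\tau-p)\le a\Lambda(p-\tilde p)^2.$$

If $p>\tau$, its regret is at most $C$ times

$$a(p-\tau)\le a(p-\tilde p)+a(\tilde p-\tau)_+\le a\Lambda(p-\tilde p)^2+\frac1{4\Lambda}+\frac1\Lambda.$$

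The log-weight argument of Step 2, with Pinsker's inequality, gives $\mathbb E\sum a(p-\tilde p)^2\le H/2$ over the agents that this rule handles. Its regret is therefore at most $C(\Lambda H+B/\Lambda)$, where $B$ is the expected number of these agents with $p>\tau$. Each such agent is misjudged or has $p\in(\tau,\tau+\delta)$.

In type (C), (7) gives $B=O(V)$, so $B/\Lambda=O(H)=o(V)$. In type (F), we have $B\le(\varepsilon^2+o(1))T$ and $TH=V^2/(2\kappa)$, so $B/\Lambda\le(C\varepsilon+o(1))V$. In both types, $\Lambda H=\varepsilon V$.

Adding (7), (8) and the remaining terms gives $\mathrm{Reg}(f^*)\le(1+C\varepsilon+o(1))V$, uniformly in $f^*$. Taking $\varepsilon$ small completes the proof. ∎

## C Proof of Theorem 2

Fix a small $\delta>0$ such that $\kappa'=\int_{\mathcal P_\delta}k\,d\rho$ is positive, and then a small $\varepsilon>0$. In this appendix, $C$ may depend on $\delta$ but not on $\varepsilon$. Let $V'$ and $J'$ be the values of $V$ and $J$ when $(\kappa,H)$ is replaced by $(\kappa',(1-\varepsilon)H)$.

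**Step 1: Local quantities.** For $p\in\mathcal P_\delta$, let $s(p)$ be the smallest maximizer in Definition 1, and put

$$\sigma(p)=\frac{k(p)}{\kappa'},\qquad m(p)=\frac{\sigma(p)}{g(s(p))},\qquad\iota(q,p)=m(p)\,\mathrm{kl}(q\,s(p),qp).$$

For other $p$, put $s(p)=p$ and $\sigma=m=\iota=0$. Then $\int\sigma\,d\rho=1$, and $\sigma,m,\iota\le C$. To bound $m$, use $\kappa'm\le\Delta(1,p)/(2\delta^2)$ in type (F) and $g(s(p))\ge\tau-p_-$ in type (C).

Call an action *small* if $q\le q_0$, and *large* otherwise. We choose $q_0$ so that, for small $q$ and $p\in\mathcal P_\delta$,

$$\Delta(q,s(p))\ge(1-\varepsilon)\,g(s(p)), \tag{9}$$

$$\Delta(q,p)\ge(1-\varepsilon)\,\kappa'\sigma(p)\Big(\frac{\iota(q,p)}{\sigma(p)}\Big)^r. \tag{10}$$

In type (F), take $q_0=0$. There, (10) holds for *all* actions, by Definition 1. In type (C), a sufficiently small $q_0>0$ works, because $\Delta$ is Lipschitz and $\iota/(q\sigma)\to1/u(p)$ uniformly. In both types, every large action costs at least some $c_0>0$ on $\mathcal P_\delta$.

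**Step 2: The instance.** Let $e(Y)=(V'/T)(1-(Y/J')^r)_+$, so that $\int_0^\infty e=(1-\varepsilon)H$. Put $L=\lceil1/\varepsilon\rceil$ and $d=J'/L$. For each *layer* $\ell=1,\dots,L-1$, define

$$w_\ell=e(\ell d)-e((\ell+1)d),\qquad H_\ell=w_\ell\,\ell d,\qquad N_\ell=\big\lfloor \exp((1+\varepsilon)H_\ell)\big\rfloor.$$

Then $w_\ell=\Theta(V/T)$ and $H_\ell=\Theta(H)$. Summation by parts gives $\sum_\ell H_\ell=d\sum_\ell e(\ell d)\le\int_0^\infty e$. Hence $\prod_\ell N_\ell\le N$.

A feature vector consists of a base risk $p\sim\rho$ and bits $B_{\ell,i}$ for $i\le N_\ell$. Given $p$, the bits are independent, and $B_{\ell,i}$ has mean $w_\ell m(p)$. For each index vector $I=(I_\ell)$, define

$$f_I(x)=\begin{cases}s(p)&\text{if }B_{\ell,I_\ell}=1\text{ for some }\ell,\\ p&\text{otherwise.}\end{cases}$$

This class has at most $N$ members. It has risk profile $\rho$, because $\sum_\ell w_\ell\le V'/T\to0$.

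Draw $I$ uniformly and set $f^*=f_I$. Let $p_t$ be the base risk of agent $t$, and let $b_{\ell,t}$ be that agent's bit $B_{\ell,I_\ell}$.

We may assume that the algorithm uses a fixed set of at most $T^2+1$ actions. Indeed, replace each $q>0$ by the largest menu element in its cell $((i-1)/T^2,i/T^2]$, and discard failures at random to reproduce the original signal. This changes the regret by $O(1/T)$. Since we bound the regret averaged over $I$, we may then also assume that the algorithm is deterministic.

**Step 3: Each layer stays hidden until its threshold.** Fix $\ell$, and write $b_t=b_{\ell,t}$. Let $o_t$ indicate that $b_{\ell',t}=0$ for all $\ell'\ne\ell$. Let $\theta_\ell$ be the first time at which the running sum of $o_t\,\iota(q_t,p_t)$ reaches $\ell d$, or $T$ if it never does.

**Lemma 2.** *With probability $1-o(1)$, uniformly over algorithms,*

$$\sum_{t\le\theta_\ell}o_tb_t\,\iota(q_t,p_t)\le d, \tag{11}$$

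$$\sum_{t\le\theta_\ell}o_t\mathbf 1\{q_t\text{ small}\}\big[b_t\,g(s(p_t))-w_\ell\,\sigma(p_t)\big]\ge-\varepsilon w_\ell T. \tag{12}$$

*Proof.* Condition on all base risks, and on the bits and indices of the other layers. The bits of layer $\ell$ form an array $\mathbf B$ of i.i.d. columns $\mathbf B_1,\dots,\mathbf B_{N_\ell}\in\{0,1\}^T$.

A *transcript* $\zeta$ is a sequence $(q_t,z_t)_{t\le\theta_\ell}$. There are $\exp(O(T\log T))$ possible transcripts, and this set does not depend on $\mathbf B$. For a column $b$, let $W(\zeta\mid b)$ be the product over $t\le\theta_\ell$ of the probabilities of $z_t$ given $q_t$ and $b_t$. Let $\overline W(\zeta)$ be its average over a random column. This average is again a product over $t$.

Let $E(\zeta,b)$ be the event that (11) and (12) hold and that

$$W(\zeta\mid b)\le \exp\big((1+\varepsilon/2)H_\ell\big)\,\overline W(\zeta). \tag{13}$$

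*A reference experiment.* First suppose that the signals are generated by a fresh column $b$, independent of $\mathbf B$. Then, given the past and $q_t$, the bit $b_t$ has mean $w_\ell m(p_t)$. We check the three conditions.

The sum in (11) has mean at most $Cw_\ell(\ell d+C)=o(d)$, so Markov's inequality applies. The sum in (12) is a stopped martingale with variance at most $Cw_\ell T$. Since $w_\ell T\to\infty$, Chebyshev's inequality applies.

For (13), consider the increments of $\log(W/\overline W)$. They vanish if $o_t=0$ or $m(p_t)=0$. Otherwise, the conditional mean of an increment is the mutual information between $b_t$ and $z_t$. Comparing with the signal law at $b_t=0$ bounds this by $w_\ell\,\iota(q_t,p_t)$.

To bound the second moment, write $v=w_\ell m(p_t)$. An increment has size:

- $O(1)$ if $b_t=1$ and $z_t=1$;
- $O(q_t)$ if $b_t=1$ and $z_t=0$;
- $O(v)$ if $b_t=0$ and $z_t=1$;
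- $O(q_tv)$ if $b_t=0$ and $z_t=0$.

A failure has probability at most $q_t$, so the conditional second moment is $O(vq_t)$. This is $O(w_\ell\,\iota(q_t,p_t))$, because $\mathrm{kl}(qs,qp)\ge q\,h(s,p)$ and $p-s(p)\ge\delta$.

Thus $\log(W/\overline W)$ has compensator at most $H_\ell+o(1)$, and its martingale part has variance $O(H_\ell)$. Chebyshev's inequality gives (13) with probability $1-o(1)$. Altogether, $\mathbb P_{\mathrm{ref}}(E\mid\mathbf B)=1-o(1)$, uniformly in $\mathbf B$.

*Transfer to the true experiment.* Fix $\zeta$ with $\overline W(\zeta)>0$. The variables

$$\Gamma_i(\zeta)=\frac{W(\zeta\mid\mathbf B_i)}{\overline W(\zeta)}\,\mathbf 1_{E(\zeta,\mathbf B_i)}$$

are i.i.d. and nonnegative, with mean at most $1$. By (13), their second moment is at most $\exp((1+\varepsilon/2)H_\ell)$.

An average of $n$ i.i.d. nonnegative variables falls more than $a$ below its mean with probability at most $\exp(-na^2/(2\mathbb E\Gamma^2))$. Therefore

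$$\frac1{N_\ell}\sum_i\Gamma_i(\zeta)\ge\mathbb E\Gamma_1(\zeta)-\frac1T$$

fails with probability at most $\exp(-\exp(\varepsilon H_\ell/2)/(4T^2))$. Since $H_\ell/\log T\to\infty$, a union bound shows that, with probability $1-o(1)$, it holds for all transcripts at once.

For such an array, sum over the transcripts consistent with the algorithm's decisions on $\mathbf B$. Their weights $\overline W(\zeta)$ add up to one, so

$$\mathbb P(E\mid\mathbf B)=\sum_\zeta\overline W(\zeta)\,\frac1{N_\ell}\sum_i\Gamma_i(\zeta)\ \ge\ \mathbb P_{\mathrm{ref}}(E\mid\mathbf B)-\frac1T=1-o(1).\qquad∎$$

**Step 4: A lower bound along each run.** Let $S_t=\sum_{i\le t}\sigma(p_i)$. With probability $1-o(1)$, all of the following hold:

- (11) and (12) hold for every layer;
- $S_T\ge T':=(1-\varepsilon)T$;
- at most $\varepsilon T$ agents have some $b_{\ell,t}=1$.

Work on this event, and let $R=\sum_t\Delta(q_t,f^*(x_t))$. We show that $R\ge(1-C\varepsilon)V'$, and we may assume that $R\le V'$.

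Call agent $t$ *ordinary* if $p_t\in\mathcal P_\delta$ and all $b_{\ell,t}=0$. Ordinary agents receive at most $V'/c_0=o(T)$ large actions.

Let $Y_t$ be the sum of $\iota(q_i,p_i)$ over ordinary agents $i\le t$. In type (C), include only those who receive small actions. The omitted terms total $O(V')=o(J')$, which is eventually less than $d$. Together with (11), this gives

$$Y_{\theta_\ell}\ge(\ell-2)d\qquad\text{whenever }\theta_\ell<T. \tag{14}$$

Define a nondecreasing piecewise linear function on $[0,S_T]$ by $Y(S_t)=Y_t$. This is consistent, because $\iota=0$ whenever $\sigma=0$. By (10), the regret on ordinary agents is at least

$$(1-\varepsilon)\int_0^{T'}\kappa'\,Y'(v)^r\,dv. \tag{15}$$

Next consider the agents who have exactly one $b_{\ell,t}$ equal to $1$. By (9) and (12), their regret is at least

$$(1-\varepsilon)\sum_\ell w_\ell\,(S_{\theta_\ell}-C\varepsilon T). \tag{16}$$

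Here we used that the rounds with $o_t=0$ or a large action contribute at most $C\varepsilon T$ to $S_{\theta_\ell}$.

By (14), $Y(v)<(\ell-2)d$ implies $v\le S_{\theta_\ell}$. Telescoping the $w_\ell$ gives

$$\sum_\ell w_\ell\,\mathbf 1\{Y<(\ell-2)d\}\ \ge\ e(Y+3d)\ \ge\ e(Y)-3r\varepsilon\,\frac{V'}T.$$

Integrating over $[0,T']$, we obtain $\sum_\ell w_\ell S_{\theta_\ell}\ge\int_0^{T'}e(Y(v))\,dv-3r\varepsilon V'$.

By (2), $e(Y)\ge V'/T-\kappa'\lambda_rY^r/T^r$. Adding (15) and (16) therefore yields

$$R\ \ge\ (1-\varepsilon)\Big[\frac{T'}TV'+\kappa'\int_0^{T'}\Big((Y')^r-\frac{\lambda_r}{T^r}Y^r\Big)\Big]-C\varepsilon V'.$$

The integral is nonnegative by Lemma 1(c), since $T'\le T$. Hence $R\ge(1-C\varepsilon)V'$.

**Step 5: Conclusion.** Since $R\ge0$ always, the regret averaged over $I$ is at least $(1-o(1))(1-C\varepsilon)V'$. Moreover,

$$V'=(\kappa'/\kappa)^{1/(r+1)}(1-\varepsilon)^{r/(r+1)}\,V,$$

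and $\kappa'\to\kappa$ as $\delta\to0$. Choosing first $\delta$ and then $\varepsilon$ small completes the proof. ∎
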